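# Extremes of the counting staircase of free lattice fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of a translation-invariant free-fermion chain whose Fermi sea is a finite union of arcs, and the largest excess over its mean of the number of particles on the sites $1,\dots,x$, for $x\le L$. For a fixed Fermi sea and $L\to\infty$, we prove an asymptotic formula for the Laplace transform of this maximum near the origin. It is explicit up to a constant shift and gives all cumulants. For one Fermi arc and irrational filling, it is the $\beta=2$ formula of Fyodorov and Le Doussal, which they expected to hold on a lattice in the dilute limit. At filling $p/q$ their formula acquires an extra factor, which adds $B_k/(kq^k)$ to the cumulant of order $k\ge2$, with $B_k$ a Bernoulli number. We also find the joint limit law of the position of the maximum and of its height above a smooth average. At rational filling the Gumbel law is rounded to a random lattice.

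---

The number of particles in a block is a basic probe of a one-dimensional Fermi gas. For a single block its distribution is well understood, since the generating function is a Toeplitz determinant [2, 3]. Much less is known about the count as a process in the length of the block. Fyodorov and Le Doussal [1] asked how far this staircase rises above its mean. Using replicas and the freezing duality conjecture, they predicted the cumulants of the maximum for the circular $\beta$-ensembles. They suggested that their formula for a mesoscopic arc also describes lattice fermions in the dilute limit.

Let the Fermi sea $\mathcal F\subsetneq\mathbb R/2\pi\mathbb Z$ be a union of $\nu\ge1$ disjoint closed arcs of positive length, with filling $\rho=|\mathcal F|/2\pi$. The occupation numbers $\eta_x\in\{0,1\}$, $x\in\mathbb Z$, form the determinantal process with projection kernel
$$\Pi(x,y)=\frac1{2\pi}\int_{\mathcal F}e^{ik(x-y)}\,dk .$$
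For $\nu=1$ this is the discrete sine process, or the ground state of the XX spin chain. The centered staircase and its maximum are
$$\delta\mathcal N(x)=\sum_{y=1}^x(\eta_y-\rho),\qquad \delta\mathcal N_m=\max_{0\le x\le L}\delta\mathcal N(x).$$
In this Letter we determine the statistics of $\delta\mathcal N_m$ as $L\to\infty$, for every fixed $\mathcal F$.

We begin with the cumulants. Let $z_1,\dots,z_{2\nu}$ be the Fermi points on the unit circle, in cyclic order, and put
$$h=\frac{2\pi}{\sqrt\nu},\qquad \kappa=\prod_{a<b}|z_a-z_b|^{-(-1)^{a+b}/\nu},\qquad m_L=2\log L-\tfrac32\log\log L .$$
With $G$ the Barnes function, let
$$\mathcal A(t)=\Big[G\big(1+\tfrac{it}{\sqrt\nu}\big)G\big(1-\tfrac{it}{\sqrt\nu}\big)\Big]^\nu,\qquad 
\Phi(t)=\frac{2\,\Gamma(1+t)^2\,G(2-2t)}{G(2+t)^2\,G(2-t)\,G(4-t)} .$$
Write $\rho=p/q$ in lowest terms, and set $q=\infty$ if $\rho$ is irrational. We prove that
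$$h\,\mathbb E(\delta\mathcal N_m)=m_L+\mathrm{const}+o(1),\tag{1}$$
$$\mathbb E^c(\delta\mathcal N_m^2)=\frac{\nu}{4\pi^2}\Big(2\log(\kappa L)+2\gamma_E+\frac{17}4\Big)+\frac1{12q^2}+o(1),\tag{2}$$
$$\mathbb E^c(\delta\mathcal N_m^k)\longrightarrow\frac{(-1)^k}{h^k}\frac{d^k}{dt^k}\Big|_{t=0}\log\big(\mathcal A(t)\Phi(t)\big)+\frac{B_k}{k\,q^k},\qquad k\ge3.\tag{3}$$
There are two regimes.

*(i) Irrational filling.* The last terms of (2) and (3) vanish. For $\nu=1$ we have $\kappa=2\sin\pi\rho$, and the cumulants are exactly those predicted in [1] for $\beta=2$, with $2L\sin\pi\rho$ in place of $N\ell$. No dilute limit is needed. For $\nu>1$ the one-point factor $\mathcal A$ changes. The factor $\Phi$, which comes from the pinned log-correlated field [4], does not.

*(ii) Rational filling.* Every even cumulant receives a correction, so the constant terms are discontinuous in $\rho$ at each rational. These are Sheppard's corrections for rounding to a grid of mesh $1/q$. They disappear if $\rho\to0$ after $L\to\infty$. For $\nu=1$ this proves the dilute-limit prediction, in that order of limits.

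The underlying field is $H=h\,\delta\mathcal N$, extended to $\mathbb Z$ by $H(x)-H(x-1)=h(\eta_x-\rho)$. At large scales its increments are those of the Gaussian field $X$ on $(-1,2)$ with covariance $-2\log|\xi-\xi'|$. Let $Z$ be the critical multiplicative chaos of $X$.

Extremes of log-correlated fields were first understood for branching processes and the Gaussian free field [5, 6]. For the circular $\beta$-ensembles, tightness of the maximum is due to Chhaibi, Madaule and Najnudel [7], and convergence in law to Paquette and Zeitouni [8]. Lambert, Najnudel, Paquette and Zeitouni recently identified the limit [9]. These results cover the counting function, and they rest on independent Verblunsky coefficients, which are not available on the lattice. The leading order for the Sine$_\beta$ process and for unitary-invariant Hermitian ensembles was found in [10].

Equations (1)–(3) follow by differentiating our main result.

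**Theorem 1.** *For each Fermi sea as above there are $t_0>0$ and $c_0\in\mathbb R$ such that, as $L\to\infty$, uniformly for complex $|t|\le t_0$,*
$$\mathbb E\,e^{-th\,\delta\mathcal N_m}=(1+o(1))\;e^{-t(m_L+c_0)}\,(\kappa L)^{t^2}\,\mathcal A(t)\,\Phi(t)\,\frac{\sinh(th/2q)}{th/2q}.$$
*The last factor is $1$ when $q=\infty$.*

The factor $L^{t^2}$ comes from the pinning $H(0)=0$. To remove it, fix a smooth probability density $w$ supported in $[-\frac34,-\frac12]$. Let $\bar H$ be the average of $H(y)$ with weights proportional to $w(y/L)$, and put $Y=H-\bar H$ and $\bar X=\int Xw$. Let $x_*$ be the leftmost maximizer of $H$ on $[0,L]$, and $y_*=Y(x_*)-m_L$.

For irrational $\rho$, let $\sigma$ be Lebesgue measure. Otherwise put $d=h/q$, and let $\sigma$ be $d$ times the counting measure on $U+d\mathbb Z$, where $U$ is uniform modulo $d$ and independent of $X$.

**Theorem 2.** *For each Fermi sea as above there is $c_1>0$ such that $(x_*/L,y_*)$ converges in law to the highest point (the leftmost, in case of ties) of a point process on $[0,1]\times\mathbb R$. Given $X$ and $U$, this process is Poisson with intensity*
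$$c_1\,e^{-\bar X}Z(d\xi)\,e^{-y}\sigma(dy).$$

The proof, given in the Supplementary Material, sums over the position $x$ of the maximum and tilts the ground state by $e^{Y(x)}$. The tilted state is again determinantal, and its weight is bounded. This alone makes distant scales nearly independent in total variation. The averages of $H$ around $x$ then form a random walk in the logarithm of the scale, as in the concentric decomposition of Biskup and Louidor [6], and ballot estimates of the type used in [5] apply. The lattice enters through a local limit theorem for a particle number. Summing over $x$ gives a closed equation of Mecke type for the law of the maximum, which we solve.

To conclude, the freezing prediction of [1] holds for all these chains, once the one-point factor and a commensurability factor are included. We do not compute $c_0$, and we do not reach the whole range $-1<t<1$ suggested by $\Phi$. Fillings that vary with $L$ and interacting chains are not treated.

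---

# SUPPLEMENTARY MATERIAL

Constants $C,c>0$ may depend on $\mathcal F$ and on any stated bounds. Distances between laws are in total variation. An event is *negligible in $r$* if its probability is $O(r^{-A})$ for every $A$.

For finitely supported real $f$, let $\mathbb P_f\propto e^{\sum f\eta}\,\mathbb P$. For a finitely supported signed measure $\mu$ of mass zero, write
$$\langle\mu\rangle=\sum_x\mu(x)H(x)=\sum_yf_\mu(y)(\eta_y-\rho),\qquad f_\mu(y)=h\sum_{x\ge y}\mu(x),$$
and $\mathbb P_\mu=\mathbb P_{f_\mu}$. Since $|\Pi(y,z)|\le C/|y-z|$,
$$\operatorname{Var}\sum f\eta=\|(1-\Pi)f\Pi\|_2^2\le C\sum_{l\ge1}l^{-2}\|f(\cdot+l)-f\|_2^2 .\tag{S1}$$
A logarithmic cutoff makes (S1) arbitrarily small with $f=1$ on a given interval. So the particle number in an interval is almost surely determined by the configuration outside it, as in [15]. The same is then true of $H(y)-H(y')$ for all $y,y'$ outside the interval. We use this without further comment.

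## I. Decoupling of distant scales under a bounded tilt

**Lemma 1.** *Let $|f|,|f'|\le B$, $I=\{|y-x|\le r\}$ and $J=\{|y-x|>R\}$, with $1\le r\le R/2$.*

*(a) Under $\mathbb P_f$, the law of $(\eta_I,\eta_J)$ is within $C(r/R)^c$ of the product of its marginals.*

*(b) If $f=f'$ outside $I$, the laws of $\eta_J$ under $\mathbb P_f$ and $\mathbb P_{f'}$ are within $C(r/R)^c$.*

*(c) If $|f-f'-\mathrm{const}|\le\delta$ outside $J$, the laws of $\eta_I$ are within $C(r/R)^c+C\delta r$. So are the means of $\sum_I\psi\eta$, for $|\psi|\le1$.*

*Proof.* Determinantal laws with Hermitian kernels $0\le K,K'\le1$ differ by at most $\|K-K'\|_1$. Indeed, on a finite set $K\le K'$ implies stochastic domination [12], so the distance is then at most $\operatorname{tr}(K'-K)$. Hence, at any $0<K<1$, the derivative of the law in a direction $vv^*$ has norm at most $|v|^2$. Now diagonalize $K'-K$, integrate along the segment, and pass to limits.

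The law $\mathbb P_f$ is determinantal, and its kernel is the orthogonal projection onto $e^{f/2}\operatorname{Ran}\Pi$ [19]:
$$K=e^{f/2}\mathsf Me^{f/2},\qquad \mathsf M=\Pi(\Pi e^f\Pi+1-\Pi)^{-1}\Pi .$$
Take $x=0$ and $\mathsf D=1_JK1_I$. We claim that $\|\mathsf D\|_1\le C(r/R)^c$.

For the operator norm we use a Combes–Thomas argument. Put $[y]=1+|y|$ and $a(y)=\min([y],R)^\epsilon$, with $\epsilon\le1/8$. The entries of $a\Pi a^{-1}-\Pi$ are bounded by
$$C\epsilon\,([y][z])^{-1/2}\min\big([y]/[z],[z]/[y]\big)^{1/4}.$$
Schur's test with weight $[y]^{-1/2}$ bounds its norm by $C\epsilon$. Since $\Pi e^f\Pi+1-\Pi\ge e^{-B}$, we get $\|aKa^{-1}\|\le C$ for a small $\epsilon=\epsilon(B)$. Thus $\|\mathsf D\|\le C(r/R)^\epsilon$.

For the trace norm, let $\hat y$ be the position operator and $g=e^f-1$. The matrix $[\hat y,\Pi]$ has rank at most $2\nu$. From $\mathsf M+\Pi g\mathsf M=\Pi$ we get the identity of [13],
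$$[\hat y,\mathsf M]=(1-\mathsf Mg)[\hat y,\Pi](1-g\mathsf M),$$
in which all sums are finite. So $[\hat y,\mathsf D]$ has rank at most $2\nu$. As in [14], $\mathsf D-\hat y^{-l}\mathsf D\hat y^{l}$ then has rank at most $2\nu l$, while $\|\hat y^{-l}\mathsf D\hat y^{l}\|\le2^{-l}\|\mathsf D\|$. Hence $\|\mathsf D\|_1\le4\nu\|\mathsf D\|$. This proves the claim, and (a).

Along the segment from $f$ to $f'$, with $\psi=f'-f$, we have $2\dot K=(1-K)\psi K+K\psi(1-K)$. If $\psi$ is supported in $I$, then $1_J\dot K1_J=-\mathsf D\psi\mathsf D^*$, which gives (b).

For (c), split $\psi$ into a constant, a function supported in $J$, and a function bounded by $\delta$. Their contributions to $\|1_I\dot K1_I\|_1$ are $0$, at most $C\|\mathsf D\|_2^2$, and at most $C\delta r$. ∎

## II. Deviation from the Gaussian approximation

Let $\mathsf v(x)=\frac12\operatorname{Var}H(x)$. The structure factor $|\mathcal F\setminus(\mathcal F+k)|/2\pi$ is piecewise linear and equals $\nu|k|/2\pi$ near $0$. Fourier inversion gives
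$$\operatorname{Var}\langle\mu\rangle=-\sum_{x,y}\mathsf v(x-y)\mu(x)\mu(y),\qquad \mathsf v(x)=2\log|x|+c_{\mathcal F}+O(1/|x|).\tag{S2}$$
A *bump of width $\ell$* is a signed measure supported in an interval of length $O(\ell)$, with entries $O(\ell^{-1})$ and first differences $O(\ell^{-2})$. Combinations of atoms and bumps always have boundedly many terms and bounded coefficients.

**Lemma 2.** *(a) For $f\in\ell^1$ with $|\operatorname{Re}f|\le B$ and $|\operatorname{Im}f|\le1$, we have $\mathbb Ee^{\sum f\eta}\neq0$. For real $\psi\in\ell^1$,*
$$\Big|\partial_z^2\big|_{z=0}\log\mathbb E\,e^{\sum(f+z\psi)\eta}\Big|\le C\operatorname{Var}\sum\psi\eta .$$

*(b) There is an even, locally bounded function $\lambda$ with the following property. Let $\mu$ have mass zero and consist of atoms $t_a\delta_{x_a}$ at mutual distances at least $\ell$ and of bumps of widths at least $\ell$. If its support has diameter at most $\exp(\ell^{0.01})$, then*
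$$\log\mathbb E\,e^{\langle\mu\rangle}=\tfrac12\operatorname{Var}\langle\mu\rangle+\sum_a\lambda(t_a)+O(\ell^{-c}).$$

*Proof.* (a) The expectation is the determinant of $\Pi e^f\Pi$ on $\operatorname{Ran}\Pi$. This operator has a bounded inverse, because $\operatorname{Re}e^f\ge c$. With the idempotent $\mathsf R=\mathsf Me^f$, the second derivative is $\operatorname{tr}[\mathsf R\psi(1-\mathsf R)\cdot(1-\mathsf R)\psi\mathsf R]$. Since $(1-\mathsf R)\Pi=0$ and $\Pi e^f(1-\mathsf R)=0$, the two factors equal
$$\mathsf M\,\Pi\psi(1-\Pi)\,e^f(1-\mathsf R)\qquad\text{and}\qquad(1-\mathsf R)\,(1-\Pi)\psi\Pi\,\mathsf R .$$
Apply (S1).

(b) Suppose first that there are no atoms, so that $f=f_\mu$ satisfies $\|\nabla^2f\|_1\le C/\ell$. Cut $f$ off smoothly to frequencies at most $\vartheta=\ell^{-1/4}$. This changes $f$ by $O(\vartheta^{-2}/\ell)=O(\ell^{-1/2})$ in $\ell^1$, and changes both sides of the formula by $O(\ell^{-1/2})$.

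The cumulant of order $j$ of $\sum f\eta$ is
$$\sum_{l}\frac{(-1)^{l-1}}l\sum_{j_1+\dots+j_l=j}\frac{j!}{j_1!\cdots j_l!}\operatorname{tr}\big(f^{j_1}\Pi\cdots f^{j_l}\Pi\big),\qquad j_i\ge1.$$
In Fourier variables each trace involves $|\bigcap_i(\mathcal F-s_i)|$, where the $s_i$ are partial sums of $j$ frequencies with total zero. For $j\le c/\vartheta$ this measure is $|\mathcal F|-\nu(\max s_i-\min s_i)$. The constant term cancels for $j\ge2$. By Soshnikov's main combinatorial lemma [11], the other terms cancel after symmetrization for $j\ge3$.

Thus $\log\mathbb Ee^{z\sum f(\eta-\rho)}-\frac{z^2}2\operatorname{Var}\sum f\eta$ has a zero of order at least $c/\vartheta$ at $z=0$. By (a) and (S1), it is analytic and $O(\log\mathrm{diam})$ on a fixed rectangle around $[0,1]$. By Schwarz's lemma its value at $1$ is $O(e^{-c/\vartheta}\log\mathrm{diam})$.

In general, replace the atoms one at a time by bumps of a fixed profile and width $r=\ell^{1/4}$. When $\mu$ becomes $\mu'$, the logarithm decreases by $\int_0^1\mathbb E_{\mu'+s(\mu-\mu')}\langle\mu-\mu'\rangle\,ds$. Apply Lemma 1(c) with $R=\ell^{1/2}$ and $\delta=CR/\ell$. Up to $O(\ell^{-c})$, this integral depends only on $t_a$ and $\ell$. By (S2), the same holds for the change of variance.

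This proves the formula with some $\lambda(t_a,\ell)$. Comparing $\ell$ with $\ell'\in[\ell,2\ell]$ on the same $\mu$ shows that $\lambda(t,\ell)$ converges at rate $\ell^{-c}$. Reflection of $\mathbb Z$ preserves $\mathbb P$ and reverses the sign of height differences, so $\lambda$ is even. ∎

Next we transfer bounds on rare events to tilted states.

**Lemma 3.** *Let $\mu$ consist of atoms and of bumps of width at least $\ell$. Let $E$ depend only on an interval of length $\ell$, at distance at least $c\ell$ from the atoms. Then $\mathbb P_\mu(E)\le C\,\mathbb P(E)^{c}$.*

*Proof.* Let $g\ge1$. Spread each atom over a bump of width $\ell e^{-g}$, leaving it alone if this is $O(1)$. Then multiply $f_\mu$ by a smooth cutoff at distance $\ell e^g$ from the interval. By Lemma 1(b,c), the probability of $E$ changes by at most $Ce^{-cg}$.

The new function $f$ satisfies $\|f(\cdot+l)-f\|_2^2\le C\min(l^2e^g/\ell,\,l,\,\ell e^g)$, so its variance is $O(g)$. Lemma 2(a) and Cauchy–Schwarz give $\mathbb P_f(E)\le e^{Cg}\mathbb P(E)^{1/2}$. Optimize over $g$. ∎

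## III. The staircase seen from a high point

Put $n=\lfloor\log L\rfloor$, $m=m_L$ and $s=\lfloor n^{0.94}\rfloor$. Define
$$\mathbb P^t\propto e^{tY(0)}\,\mathbb P,\qquad \mathbb Q\propto e^{Y(x)}\,\mathbb P^t .$$
Whenever $\mathbb Q$ appears, either $t=0$ and $x\in[0,L]$, or $|t|\le1/8$ and $x\in[\delta L,L]$. Constants may depend on $\delta$. By Lemma 2, $\mathbb E^te^{Y(x)}\asymp L$.

Fix a smooth even probability density $\omega$ that is positive exactly on $1<|u|<2$. For $j\ge1$, let $H_j=H_j(x)$ be the average of $H(y)$ with weights proportional to $\omega((y-x)e^{-j})$. The inner and outer walks are
$$S_j=H(x)-H_j-2j,\qquad T_i=2i-(H_{n-i}-\bar H),$$
so that
$$Y(x)=2n+S_j-T_{n-j}.\tag{S3}$$
Let $\mathcal B_j$ and $\mathcal E_j$ be the $\sigma$-fields of the sites with $|y-x|\le e^j$ and $|y-x|>e^j$. Then $S_j$ is $\mathcal B_{j+1}$-measurable and $T_{n-j}$ is $\mathcal E_{j-1}$-measurable. Since $\omega$ is even, $S_{j'}-S_j$ depends only on the annulus $e^{j-1}<|y-x|\le e^{j'+1}$.

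For $\sqrt n\le j<j'<n$ and real $|z|\le1$, Lemma 2 and (S2) give
$$\log\mathbb E_{\mathbb Q}e^{z(S_{j'}-S_j)}=az+(j'-j+b)z^2+O(e^{-c\sqrt n}),\tag{S4}$$
where $a,b=O(1)$ do not depend on $z$. They also give
$$\log\mathbb E_{\mathbb Q}e^{zS_j}=jz^2+O(1),\qquad\log\mathbb E_{\mathbb Q}e^{zT_{n-j}}=(n-j)z^2+O(1).\tag{S5}$$
So at time $r$ each walk is $O(\sqrt r)$, with exponential tails. For large $r$ it exceeds $\sqrt r$ with probability at least $c$, by the Paley–Zygmund inequality.

**Lemma 4.** *Let $\sqrt n\le j<j'<n$ and $r=j'-j$. On an extension of $\mathbb Q$ there is a Brownian motion $\beta$ of variance $2$ per unit time, independent of $\mathcal B_{j+1}\vee\mathcal E_{j'-1}$, such that outside an event negligible in $r$,*
$$\max_{0\le i\le r}|S_{j+i}-S_j-\beta_i|\le r^{0.35}.$$
*By time reversal, the same holds for $T$.*

*Proof.* Divide $[j,j']$ into blocks of length $\lfloor r^{1/3}\rfloor$. Separate them from each other and from both ends by gaps of length $\lceil r^{0.01}\rceil$, with the remainder put in the last gap. By repeated use of Lemma 1(a), the block increments agree, outside a negligible event, with independent copies that are also independent of $\mathcal B_{j+1}\vee\mathcal E_{j'-1}$. The gap increments likewise agree with independent copies.

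By (S4), $\mathbb E_{\mathbb Q}(S_{j+i}-S_j)=O(1)$, so we may center all increments. Outside a negligible event, the partial sums over gaps and the oscillations within blocks are $O(r^{0.34})$.

Embed the centered block increments in $\beta$ by Skorokhod's method. By (S4), each stopping time has mean $r^{1/3}+O(1)$ and $L^p$ norm $O_p(r^{1/3})$. Outside a negligible event their partial sums are therefore within $r^{0.68}$ of the true times. The modulus of continuity of $\beta$ finishes the proof. ∎

Apply Lemma 1(c) with radii $e^{n/6}$ and $e^{n/2}$. It shows that $\mathbb Q$, centered at $x$, converges locally to a law $\mathbb Q_\infty$ depending only on $\mathcal F$. On $\mathcal B_{n/6}$ the two laws are within $Ce^{-cn}$. Since $|S_j|\le Ce^j$, we may compute moments of $S_s$ under either one. Taking $n=r^2$ shows that Lemma 4 and the consequences of (S5) apply under $\mathbb Q_\infty$ on $[r,4r]$, with negligible errors.

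Let $W$ be either $S$ under $\mathbb Q_\infty$, with past $\mathcal B_{r+1}$ at time $r$, or $T$ under $\mathbb Q$, with past $\mathcal E_{n-r-1}$ at time $r\le s$. Past-measurable events $(C_r)_{r\ge r_0}$ form a *barrier family* if, for $2r\le r'\le4r$ and up to events negligible in $r$,
$$C_r\cap\Big\{\min_{[r,r']}W\ge3r^{0.4}\Big\}\subset C_{r'}\subset C_r\cap\Big\{\min_{[r,r']}W\ge-3r^{0.4}\Big\}.$$
Write $p_r$ for the probability of $C_r$, and $V_r=\mathbb E[W_r^+;C_r]$.

**Lemma 5.** *For a barrier family, let $N=1+V_{r_0}+\sqrt{r_0}\,p_{r_0}$. If $r=r_0$ or $r\ge2r_0$, and $r'\ge2r$, then*
$$p_r\le CNr^{-1/2},\qquad|V_{r'}-V_r|\le CNr^{-0.1}.$$

*Proof.* Brownian motion started at $a>0$ and killed at $0$ has mean $a$ at time $\tau$, and survives with probability at most $a/\sqrt\tau$. For $2r\le r'\le4r$, Lemma 4 therefore gives
$$|V_{r'}-V_r|\le Cr^{0.4}p_r+Cr^{-2},\qquad p_{r'}\le Cr^{-1/2}(V_r+r^{0.4}p_r)+Cr^{-2}.$$
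Negligible events are handled by (S5) and Cauchy–Schwarz. Since $r^{-0.1}$ is summable along such steps, induction bounds $V_r$ and $\sqrt r\,p_r$ by $CN$. Summing the first inequality concludes. ∎

The next lemma joins the two walks. Its window has length exactly $h$, the height of one particle.

**Lemma 6.** *Let $C_s\in\mathcal B_{s+1}$ and $D_s\in\mathcal E_{n-s-1}$. Put $V=\mathbb E_{\mathbb Q}[S_s^+;C_s]$ and $V'=\mathbb E_{\mathbb Q}[T_s^+;D_s]$, and*
$$N=1+V+\sqrt s\,\mathbb Q(C_s),\qquad N'=1+V'+\sqrt s\,\mathbb Q(D_s).$$
*Uniformly in these events, in $|a|\le n^{0.2}$ and in $|b|\le n^{0.4}$,*
$$n^{3/2}\,\mathbb Q\Big(C_s\cap D_s,\ \min_{[s,n-s]}S\ge b,\ a<Y(x)-m\le a+h\Big)=\frac h{2\sqrt\pi}VV'+o(NN').$$

*Proof.* Put $l=\lfloor n^{0.86}\rfloor$, $j=s+l$, $\Delta=S_j-S_s$ and $\mathcal H=\mathcal B_{s+1}\vee\mathcal E_{j-1}$. Up to an $\mathcal H$-measurable term, $\Delta/h$ is the number of particles on the unrevealed sites to the left of $x$. Conditioning on sites preserves Hermitian determinantal laws [12]. So, given $\mathcal H$, this number is a sum of independent Bernoulli variables.

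Removing $n^{0.1}$ scales at both ends changes $\Delta$ by at most $n^{0.1}$, outside a negligible event. What remains is independent of $\mathcal H$ up to a negligible error, by Lemma 1(a). It is asymptotically Gaussian, by (S4). So outside a negligible event of $\mathcal H$, the conditional law of $\Delta/\sqrt{2l}$ tends uniformly to the standard normal law.

Bernoulli sums are log-concave and obey a uniform local limit theorem [18]. With $\gamma$ the $N(0,2l)$ density, it follows that
$$\mathbb Q(\Delta=z\mid\mathcal H)=h\gamma(z)+o(1)\,l^{-1/2}e^{-c|z|/\sqrt l}\tag{S6}$$
for $z$ in the coset of $h\mathbb Z$ that carries $\Delta$. The right side keeps its form if $z$ is moved by $o(\sqrt l)$.

By (S3), the window for $Y(x)$ selects exactly one such $z$, and $z=T_{n-j}-S_s+O(n^{0.2})$. On this window $S_i=T_{n-i}+O(n^{0.2})$ for all $i$. For upper and lower bounds we may thus replace the constraint on $S$ by
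$$\min_{[s,n-j]}T\ge b\mp n^{0.3}.$$
For the lower bound we also impose $S_s\ge n^{0.44}$, which enforces the constraint on $[s,j]$ outside a negligible event. The new constraints are $\mathcal H$-measurable, so (S6) applies.

Now use Lemma 4 for $T$ on $[s,n-j]$, an interval of length $\tau\sim n$. The Brownian motion is independent of $C_s$, $D_s$, $S_s$ and $T_s$. Its killed transition density satisfies
$$(4\pi\tau)^{-1/2}e^{-(u-v)^2/4\tau}\big(1-e^{-uv/\tau}\big)\le\frac{uv}{2\sqrt\pi\,\tau^{3/2}},$$
with asymptotic equality for $u,v=o(\sqrt n)$. Outside a negligible event, $|S_s|,|T_s|\le n^{0.48}$. Integrating (S6) against this density, the left side of the lemma becomes
$$\frac{h+o(1)}{2\sqrt\pi}\,\mathbb E_{\mathbb Q}\big[(S_s^++O(n^{0.44}))(T_s^++O(n^{0.44}));\,C_s\cap D_s\big]+o(1).$$
Each term factorizes by Lemma 1(a), and $n^{0.44}=o(\sqrt s)$. ∎

Lemmas 5 and 6 extend to bounded nonnegative weights, by integrating over level sets.

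## IV. Tails of the maximum

**Proposition 7.** *For $|t|\le1/8$, $u\ge0$ and $0\le i\le n/2$,*
$$\mathbb P^t\Big(\max_{[L/2,L]}Y<m-u\Big)\le Ce^{-cu},\qquad\mathbb P^t\Big(\max_{[0,Le^{-i}]}Y>m-\frac i2+u\Big)\le Ce^{-c(u+i)}.$$
*The second bound also holds for the interval $[L-Le^{-i},L]$.*

*Proof.* Let $M_L=\max_{[0,L]}Y$. The *excess* of an interval is the maximum of $H$ on it, minus an average of $H$ with a fixed smooth profile inside it. Define the obstacles
$$O_j^\pm=\max\{H(y):e^j<\pm(y-x)\le e^{j+1}\}-H_j-2j,\qquad O_j=\max(O_j^+,O_j^-).$$
Then $S_j>O_j$ says that $H(x)$ exceeds $H$ on the $j$-th annulus.

Both $M_\ell$ and $O_j^\pm+2j$ differ from an excess by a statistic with bounded exponential moments. By Lemma 3, tail bounds for $M_\ell$ under $\mathbb P$ therefore pass to the obstacles, with a smaller exponent. This holds under $\mathbb Q_\infty$, and under $\mathbb Q$ for $\sqrt n\le j\le n-C$. In Steps 1, 2, 3 and 5 we take $t=0$.

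*Step 1: first moment.* Since $\mathbb Ee^{Y(x)}\le CL$, we have $\mathbb P(M_L>2n+u)\le Ce^{-u}$. In particular $\{O_j\ge j^{0.4}\}$ is negligible in $j$.

*Step 2: a lower bound.* Let $0\le a\le n^{0.1}$, and suppose that
$$\{O_{n-i}+2n-m-a>i^{0.4}\}\ \text{ is negligible in }i,\text{ uniformly for }i\le s.\tag{S7}$$
We claim that $\mathbb P(M_L>m+a)\ge ce^{-a}$. The events
$$C_r=\{S_j>O_j\vee0,\ k\le j\le r\},\qquad D_r=\{T_i>(O_{n-i}+2n-m-a)\vee0,\ k\le i\le r\}$$
are barrier families, each with $V_k\ge c\sqrt k$ and $N\le C\sqrt k$. By Lemma 5, both have $V_s\ge1$ once $k$ is a large constant.

Apply Lemma 6 with $b=n^{0.4}$. With $\mathbb Q$-probability at least $cn^{-3/2}$, we have $Y(x)-m\in(a,a+h]$, and $H(x)>H(y)$ whenever $e^k<|y-x|\le e^{n-k}$. Undoing the tilt, this event has $\mathbb P$-probability at least $ce^{-a}/L$. It can hold for only boundedly many $x\in[0,L]$ at once. Summing over $x$ proves the claim.

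By Step 1, (S7) holds with $a=2n-m$. Hence $\mathbb P(M_L>2n)\ge cn^{-3/2}$.

*Step 3: amplification.* Let $\ell=\lfloor LK^{-C_1}\rfloor\ge\sqrt L$, with $C_1$ a large constant. Place $K$ equally spaced translates of $[-\ell,\ell]$ in $[0,L]$. By Lemma 1(a), their joint law is within $C/K$ of a product. By Lemma 2, their reference averages are all within $C\log K$ of $\bar H$, except with probability $C/K$. So $\mathbb P(M_\ell>v)\ge p$ implies
$$\mathbb P(M_L<v-C\log K)\le e^{-pK}+C/K.\tag{S8}$$
Take $\log K\approx n^{0.3}$ and use Step 2. It follows that $\{O_j^\pm<-j^{0.4}\}$ is negligible in $j$.

*Step 4: a barrier for the coarse field.* Fix a real $i\in[1,s]$ and let $v(x)=H_{n-i}(x)-\bar H$. For any starting site $x_0$,
$$\max e^{v}\le e^{v(x_0)}+\sum_x|v(x+1)-v(x)|\big(e^{v(x)}+e^{v(x+1)}\big).$$
By Lemma 2, $\mathbb E^te^{v(x)}\le Ce^i$. The statistic $e^{n-i}(v(x+1)-v(x))$ comes from a bump, and has bounded mean and variance under the corresponding tilts. Thus $\mathbb E^t\max e^v\le Ce^{2i}$. Summing over integers $i$,
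$$\mathbb P^t(\Omega_B^c)\le Ce^{-B},\qquad\Omega_B=\{T_i\ge-B-i^{0.4}\text{ for all }x\text{ and }1\le i\le s\}.\tag{S9}$$
Here $x$ ranges over $[0,L]$ if $t=0$, and over $[\delta L,L]$ otherwise.

*Step 5: the upper tail.* For $u\ge n^{0.1}$, Step 1 gives $\mathbb P(M_L>m+u)\le Ce^{-u/2}$.

Let $1\le u\le n^{0.1}$ and work on $\Omega_u$. A maximizer $x\le L/2$ satisfies $S_j\ge O_j^+$ for all $j\le n-2$; for $x>L/2$ use $O_j^-$. By Steps 1 and 3, the events $\{S_j\ge O_j^+,\ j\le r\}$ form a barrier family with $N\le C$. Also $\min_{[s,n-s]}S\ge-n^{0.4}$ at a maximizer, outside a $\mathbb Q$-negligible event. The events $\{T_i\ge-u-i^{0.4},\ i\le r\}$ form a barrier family from $r_0=\lceil u^{5/2}\rceil$, with $N\le Cu^{5/4}$.

By Lemmas 5 and 6, each $x$ and each window $(a,a+h]$ with $u\le a\le n^{0.1}$ contributes at most $Cu^{5/4}e^{-a}/L$. Hence
$$\mathbb P(M_L>m+u)\le Ce^{-u/2}\qquad(u\ge0).$$
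In particular (S7) holds with $a=0$, also when $t\ne0$.

*Step 6: the lower tail.* Step 2 now gives $\mathbb P(M_L>m)\ge c$. Then (S8) gives $\mathbb P(M_L<m-u)\le Ce^{-cu}$ for $u\le cn$. For $u\ge4n$ this follows from $M_L\ge Y(0)$ and $\mathbb Ee^{-Y(0)}\le CL$. The intermediate range follows by monotonicity.

*Step 7: the pin.* By Lemma 3, the excess of an interval of length $\ell$, at distance at least $c\ell$ from $0$, has exponential tails about $m_\ell$ under $\mathbb P^t$. With Lemma 2 this proves the first bound, and the bound at the right end.

For $i\le i'\le3n/4$, consider $[Le^{-i'-1},Le^{-i'}]$. Here $m_\ell\le m-2i'+C$. The average of $Y$ on this interval has log-moment generating function $2ti'z+i'z^2+O(1)$. It therefore exceeds $i'+v$ with probability at most $Ce^{-i'/16-v/4}$. So the maximum there exceeds $m-i'/2+u$ with probability at most $Ce^{-c(u+i')}$, which we sum over $i'$.

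For the remaining $O(L^{1/4})$ sites, Hölder's inequality gives $\mathbb E^te^{Y(y)}\le CL^{1+2|t|}$, and a union bound suffices. ∎

## V. Joint law of the position and the value of the maximum

Let $X_\epsilon$ be the convolution of $X$ with $\epsilon^{-1}\omega(\cdot/\epsilon)$. We use the following facts from [16, Section 2]. As $\epsilon\to0$, weakly in probability,
$$\big(2\log\tfrac1\epsilon-X_\epsilon\big)\,\epsilon e^{X_\epsilon}d\xi\to Z,\qquad\sqrt{\log(1/\epsilon)}\;\epsilon e^{X_\epsilon}d\xi\to\mathrm{const}\cdot Z.\tag{S10}$$
This fixes the normalization of $Z$. Almost surely $Z$ has no atoms and charges every interval.

Let $u(\xi)=\operatorname{Cov}(X(\xi),\bar X)$ and $\bar v=\operatorname{Var}\bar X$. On $(0,1]$ put
$$X^t=X-\bar X+t\big(-2\log\xi-u(\xi)-u(0)+\bar v\big),\qquad Z^t=e^{X^t-X}Z.$$
The mass of $Z^t$ is finite, by (S14) below. Theorem 2 is the case $t=0$ of the next statement.

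**Proposition 8.** *For $|t|\le1/8$, the conclusion of Theorem 2 holds under $\mathbb P^t$ with intensity $\Lambda=c_1Z^t(d\xi)e^{-y}\sigma(dy)$. The constant $c_1>0$ does not depend on $t$.*

*Proof.* Write $(x,y)\succ(x',y')$ if $y>y'$, or if $y=y'$ and $x<x'$.

*Step 1: the coarse field.* Fix $\delta>0$. For large $k$, let $\epsilon=e^{-k-k^{0.1}}$ and $Y_\epsilon(x)=H_{\log(\epsilon L)}(x)-\bar H$. Put
$$\zeta=\frac1L\sum_{\delta L\le x\le(1-\delta)L}\big(2\log\tfrac1\epsilon-Y_\epsilon(x)\big)^+\epsilon e^{Y_\epsilon(x)}\,\delta_{x/L},$$
and write $|\zeta|$ for its mass. By Lemma 2 and Kolmogorov's criterion, $Y_\epsilon(\lfloor L\,\cdot\rfloor)$ converges in law to $X^t_\epsilon$ in the uniform norm, jointly in $k$. By (S10), $\zeta$ tends to $Z^t$ on $[\delta,1-\delta]$ as $L\to\infty$ and then $k\to\infty$. The positive part does not matter, because the maximal inequality behind (S9) gives $Y_\epsilon\le2\log\frac1\epsilon+k^{0.4}$ with high probability.

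*Step 2: the offset.* If $\rho$ is rational, all values $Y(x)-m$ lie in a single coset $U+d\mathbb Z$. We show that $U$ is asymptotically uniform and independent of the coarse field.

Let $t=0$. Take $0\ne\theta\in(2\pi/d)\mathbb Z$ and a bump $\psi$ of width $L$ and mass zero. Put $\chi=e^{i\theta Y(0)+i\langle\psi\rangle}$, and denote translation by $RL$ by a prime, with $R$ an integer. Lemma 1(a) gives $\mathbb E\chi\bar\chi'=|\mathbb E\chi|^2+O(R^{-c})$. On the other hand $H(RL)\in d\mathbb Z$, so
$$\chi\bar\chi'=\exp i\big(\theta(\bar H'-\bar H)+\langle\psi-\psi'\rangle\big).$$
The statistic in the exponent is asymptotically Gaussian, with a variance that diverges with $R$. Hence $\mathbb E\chi\to0$, as required.

For $t\neq0$, both $U$ and the field away from $0$ are determined outside a ball of radius $\delta L/2$ around $0$. By Lemma 1(b) we may spread the pin over a bump of width $\delta'L$, with an error that vanishes as $\delta'\to0$. The tilt is then a uniformly integrable function of the coarse field, so the conclusion persists.

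*Step 3: the equation to be proved.* By Proposition 7, $(x_*/L,y_*)$ is tight in $(0,1)\times\mathbb R$. Pass to a subsequence on which it converges to some $z_*$, jointly with the coarse field and $U$. We will prove
$$\mathbb E[\varphi(z_*)\Psi]=\mathbb E\Big[\Psi\int\varphi(z)\mathbf 1\{z\succ z_*\}\,\Lambda(dz)\Big]\tag{S11}$$
with a constant $c_1\ge0$. Here $\varphi\ge0$ is continuous, with compact support in $(\delta,1-\delta)\times\mathbb R$. The weight $\Psi=\Psi(U,Z^t)\in[0,1]$ is a continuous function of $U$ and of finitely many integrals, against $Z^t$, of continuous functions supported in $(\delta,1-\delta)$. For irrational $\rho$, omit $U$.

*Step 4: decomposition according to the maximizer.* Fix $B$, and take $k$ large in terms of $B$ and $\delta$. Fix $x\in[\delta L,(1-\delta)L]$ and $a\in h\mathbb Z$. Let $y$ be the point of $Y(x)-m+h\mathbb Z$ in $(a,a+h]$. It is $\mathcal E_{n-k-1}$-measurable, since $Y(x)\equiv Y(x')-h\rho(x-x')$ modulo $h$.

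Let $\zeta_x$ be the restriction of $\zeta$ to the sites farther than $e^{n-k}$ from $x$. Let $F_x(y)$ be $\varphi(x/L,y)e^{-y}\Psi(U,\zeta_x)$ times the indicator of three conditions:

1. $|\zeta_x|\le B$;
2. $T_i\ge-B-i^{0.4}$ for $i\le k$;
3. $(x,y)\succ(x',Y(x')-m)$ for all $x'\in[0,L]$ with $|x'-x|>e^{n-k}$.

This weight is bounded and $\mathcal E_{n-k-1}$-measurable. Imposing conditions 2 and 3 with $r\ge k$ in place of $k$ gives an outer barrier family, by (S7) with $a=0$. Lemma 5, applied to condition 2 alone, shows that $\mathbb Q(F_x>0)\le C_Bk^{-1/2}$ and that this family has $N\le C_B$.

For the inner family, let $C_r$ be the event that $x$ is the leftmost maximizer of $H$ within distance $e^{r+1}$. It is a barrier family, by Steps 1 and 3 of Section IV. So $V_r$ converges to a number $V_\infty\ge0$ that depends only on $\mathcal F$.

Outside a negligible event, the remaining constraints for $x_*=x$ lie between those of Lemma 6 with $b=\pm n^{0.4}$. Also $e^{-m}n^{-3/2}\sim L^{-2}$. Lemmas 5 and 6 therefore give
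$$\mathbb E^t\big[\varphi(x_*/L,y_*)\Psi(U,\zeta)\big]=\frac{hV_\infty}{2\sqrt\pi\,L^2}\sum_{x,a}\mathbb E^t\big[e^{Y(x)}\big]\,\mathbb E_{\mathbb Q}\big[T_k^+F_x(y)\big]+\mathrm{err}.\tag{S12}$$
Here and below, $\mathrm{err}\to0$ as $L\to\infty$, then $k\to\infty$, then $B\to\infty$. Only boundedly many $a$ contribute. On the left we removed the barrier by (S9), and condition 1 by tightness of $|\zeta|$. We replaced $\zeta_x$ by $\zeta$ because $Z^t$ has no atoms.

*Step 5: smoothing the tilt.* Let $\mathbb Q'\propto e^{Y_\epsilon(x)}\mathbb P^t$. By Lemma 1(b), it is within $Ce^{-ck^{0.1}}$ of $\mathbb Q$ on $\mathcal E_{n-k-1}$. Since $T_k$ has second moment $O(k)$ under both laws, we may use $\mathbb Q'$ in (S12). Lemma 2 and (S2) give
$$\mathbb E^te^{Y(x)}=(c_2+\mathrm{err})\,\epsilon L\,\mathbb E^te^{Y_\epsilon(x)},$$
where $c_2>0$ does not depend on $t$ or $x$.

Under $\mathbb Q'$, outside an event negligible in $k$,
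$$\big|T_k-\big(2\log\tfrac1\epsilon-Y_\epsilon(x')\big)\big|\le k^{0.4}\qquad\text{for all }|x'-x|\le e^{n-k}.$$
Indeed, the maximal inequality used for (S9) bounds the exponential moment of the largest such difference by $e^{Ck^{0.1}}$. This has two consequences.

- We may replace $T_k^+$ by $(2\log\frac1\epsilon-Y_\epsilon(x))^+$, at cost $O_B(k^{0.4-1/2})$.
- If $T_k\ge k^{0.45}$, then $|\zeta|-|\zeta_x|\le1$. So we may insert the indicator of $|\zeta|\le B+1$, at cost $O_B(k^{0.45-1/2})$.

With $c_1=c_2V_\infty/(2\sqrt\pi)$, the right side of (S12) becomes
$$c_1\,\mathbb E^t\big[\mathcal I;\,|\zeta|\le B+1\big]+\mathrm{err},\qquad\mathcal I=\sum_x\zeta(\{x/L\})\;h\!\!\sum_{y\in Y(x)-m+h\mathbb Z}\!\!F_x(y).\tag{S13}$$

*Step 6: the limit.* Let $\mathcal I'$ be $\mathcal I$ without conditions 1 and 2. Condition 3 is the same as $(x,y)\succ(x_*,y_*)$ unless $|x-x_*|\le e^{n-k}$. These exceptional sites have vanishing $\zeta$-mass.

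The density of $\zeta$ varies slowly with $x$, while the coset $Y(x)-m+h\mathbb Z$ moves by $-h\rho$ at each site. For irrational $\rho$ it equidistributes, by Weyl's theorem. For rational $\rho$ it runs periodically through the $q$ cosets contained in $U+d\mathbb Z=y_*+d\mathbb Z$. In both cases the sum $h\sum_y$ averages to $\int\sigma(dy)$. Since $Z^t$ has no atoms, $c_1\mathcal I'$ converges in law to the random variable on the right of (S11).

We have $\mathcal I\le\mathcal I'\le C|\zeta|$, and $\mathcal I=\mathcal I'$ on $\Omega_B\cap\{|\zeta|\le B\}$. For each fixed $B'$, it follows that
$$\mathbb E^t[\mathcal I'\wedge B']-\mathrm{err}\le\mathbb E^t\big[\mathcal I;\,|\zeta|\le B+1\big]\le\mathbb E^t[\mathcal I'\wedge C(B+1)].$$
Let $L$, $k$, $B$ and $B'$ tend to infinity in turn. Then (S12) and (S13) give (S11).

*Step 7: solving the equation.* Let $\pi$ be the conditional law of $z_*$ given $(Z^t,U)$. Equation (S11) says that
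$$\pi(dz)=\pi(\{z'\prec z\})\,\Lambda(dz).$$
Since $\pi$ is a probability measure, $c_1>0$. The map $\Theta(z)=\Lambda(\{z'\succ z\})$ sends $\Lambda$ to Lebesgue measure on $(0,\infty)$. So $\Theta(z_*)$ has a density satisfying $g(\theta)=\int_\theta^\infty g$, that is, $g(\theta)=e^{-\theta}$. Hence $\pi=e^{-\Theta}\Lambda$, which is the law of the top point of a Poisson process with intensity $\Lambda$. This does not depend on the subsequence. ∎

## VI. The Laplace transform for real and complex $t$

**Moments of the chaos.** Let $Z_\gamma$ be the subcritical chaos of $\frac\gamma2X$. As $\gamma\uparrow2$, the measure $Z_\gamma/(2-\gamma)$ converges in probability to a constant multiple of $Z$ [16, Section 3]. Remy and Zhu [17, Theorem 1.1] evaluate $\mathbb E(\int_0^1\xi^a\,dZ_\gamma)^p$ as a ratio of double gamma functions. For $|a|,|p|\le1/2$, their expression divided by $(2-\gamma)^p$ converges to the ratio of Barnes functions below.

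The resulting bounds at $a=-1/2$ control the neighbourhood of $0$, and those at $p=\pm1/2$ give uniform integrability. So for $|a|,|p|<1/2$, with a constant $c_3>0$,
$$\mathbb E\Big(\int_0^1\xi^a\,dZ\Big)^p=c_3^{\,p}\,\frac{G(a+2)\,G(a+4-2p)}{G(1-p)\,G(2-p)\,G(a+2-p)\,G(a+4-p)}.\tag{S14}$$

**Real $t$.** Since $h\,\delta\mathcal N_m=M_L-Y(0)$,
$$\mathbb E\,e^{-t(h\delta\mathcal N_m-m)}=\mathbb E\big[e^{tY(0)}\big]\;\mathbb E^t\big[e^{-ty_*}\big].\tag{S15}$$
The quantity $\mathbb Ee^{tH(L)}$ is the Toeplitz determinant with symbol $e^{th(1_{\mathcal F}-\rho)}$. This symbol has $2\nu$ pure jumps, with parameters $\pm it/\sqrt\nu$. The Fisher–Hartwig theorem [2] gives $\mathbb Ee^{tH(L)}\sim(\kappa L)^{2t^2}\mathcal A(t)^2$. By Lemma 2, the same quantity is asymptotic to $e^{t^2\mathsf v(L)+2\lambda(t)}$. So $\lambda(t)-\log\mathcal A(t)$ is a multiple of $t^2$. As $\operatorname{Var}Y(0)=\mathsf v(L)-2u(0)+\bar v+o(1)$, we obtain
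$$\mathbb E\,e^{tY(0)}\sim(\kappa L)^{t^2}\mathcal A(t)\,e^{t^2(\bar v/2-u(0))}.\tag{S16}$$

Let $\mathcal G$ be an independent standard Gumbel variable. For irrational $\rho$, Proposition 8 gives $y_*\to\mathcal G+\log(c_1|Z^t|)$ in law.

For rational $\rho$ and $a\in U+d\mathbb Z$, the limiting conditional probability that the maximum is at most $a$ equals $\exp(-c_4|Z^t|e^{-a})$, where $c_4=c_1d/(e^d-1)$. So the limit is $\mathcal G+\log(c_4|Z^t|)$, rounded up to $U+d\mathbb Z$. Since $U$ is uniform and independent, the rounding adds an independent uniform variable on $[0,d]$.

For small real $t$, Proposition 7 gives uniform integrability. Hence, with $d=0$ and $c_4=c_1$ in the irrational case,
$$\mathbb E^te^{-ty_*}\longrightarrow c_4^{-t}\,\Gamma(1+t)\,\frac{1-e^{-td}}{td}\;\mathbb E|Z^t|^{-t}.\tag{S17}$$
Girsanov's formula for the weight $e^{t\bar X}$ gives
$$\mathbb E|Z^t|^{-t}=e^{t^2(u(0)-\bar v/2)}\;\mathbb E\Big(\int_0^1\xi^{-2t}\,dZ\Big)^{-t}.$$
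The exponential cancels the one in (S16). By (S14) with $a=-2t$ and $p=-t$, the last expectation equals $c_3^{-t}\Phi(t)/\Gamma(1+t)$. Combining (S15)–(S17) proves Theorem 1 for small real $t$.

**Complex $t$.** The function $\lambda$ is analytic near $0$. By Vitali's theorem, it remains to bound
$$g_*(t)=e^{-\lambda(t)-t^2\operatorname{Var}Y(0)/2}\;\mathbb E\,e^{tY(0)-t(M_L-m)}$$
on a disc, uniformly in $L$. We introduce the pin one scale at a time. For $2\le i\le n/2$, put $Y^{(i)}=H_{n-i}(0)-\bar H$ and $M^{(i)}=\max_{[Le^{-i/2},L]}Y$, and
$$g_i(t)=e^{-t^2\operatorname{Var}Y^{(i)}/2}\;\mathbb E\,e^{tY^{(i)}-t(M^{(i)}-m)}.$$

Let $t$ be real and small. By Lemma 2, up to a factor $1+O(L^{-c})$, $g_i(t)$ is the mean of $e^{-t(M^{(i)}-m)}$ under the tilt $e^{tY^{(i)}}$. Likewise $g_*(t)$ is $\mathbb E^te^{-t(M_L-m)}$.

By Lemma 1(b), the two laws of $M^{(i)}$ are within $Ce^{-ci}$. By Proposition 7, $\mathbb P^t(M^{(i)}\ne M_L)\le Ce^{-ci}$. By the same proposition and Cauchy–Schwarz, the second moments involved are at most $Ce^{Ct^2i}$. Therefore, for all small $\tau$,
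$$|g_i(t)-g_*(t)|\le Ce^{-ci}\qquad(-\tau\le t\le\tau),$$
with $c$ independent of $\tau$.

For complex $|t|\le\tau$, Cauchy–Schwarz gives $|g_i|\le Ce^{C\tau^2i}$ and $|g_*|\le Ce^{C\tau^2n}$. Apply the two-constants theorem on each half-disc. With an absolute constant $\theta>0$,
$$|g_{i+1}(t)-g_i(t)|\le Ce^{-(\theta c-C\tau^2)i}\qquad(|t|\le\tau/2),$$
and the same bound holds for $g_*-g_i$ at $i=\lfloor n/2\rfloor$. For small $\tau$ these bounds are summable, so $g_*$ is bounded on $|t|\le\tau/2$. This proves Theorem 1. Cauchy's formula then gives (1)–(3). ∎
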